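# Sampling-Based K-Median Clustering for Noisy Stable Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider large k-median instances that are stable only up to noise: stretching distances by factors of at most α may move an ε fraction of the points to other clusters. For every α > 2 and clusters of size Θ(n/k), we find centers from one uniform sample of O(k log(1/ε)) points, in time independent of n. The induced clustering misplaces an O(ε log³(1/ε)) fraction of the data in expectation. The noise level may be a constant independent of k, so many clusters may be entirely unstable. Earlier algorithms need α > 3 and superlinear time, or α > 2 + √3 and ε = O(1/k). For algorithms that choose centers from a small sample, we show that the constant 2 is optimal and that the error is optimal up to the logarithmic factor.

## 1 Introduction

A convenient way to cluster a massive data set is to choose centers from a small sample on one machine and then label the points in parallel. Voevodski (2021) analyzes a sampling algorithm of this kind for k-median. His theorem assumes that the optimal clusters have size Ω(n/k), that they satisfy a center-density condition with parameter γ, and that the instance is α-perturbation stable for α ≥ 3 + 2γ. It gives an expected 6-approximation in time O(nt/m + t³) on m machines, where t = O(k log(k/δ)) and δ is the failure probability.

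Perturbation stability is fragile at this scale, because one ambiguous point among millions violates it. Balcan and Liang (2012) proposed a more tolerant condition, (α, ε)-stability, which lets a perturbation move εn points. Their algorithms need every cluster to be much larger than εn. With a thousand clusters, a noise level of one percent is already far out of reach.

The regime ε ≫ 1/k is harder for two reasons. A sample large enough to meet most clusters also contains many noisy points. Moreover, an unstable region can draw centers away from stable ones. We show that both effects can be confined to a small fraction of the clusters.

### 1.1 Our Results

Our main result, Theorem 3.1, applies to (α, ε)-stable instances with α > 2 and clusters of size Θ(n/k). It needs no density condition. From a sample of t points, the algorithm computes k centers in time Õ(t³). Labeling then takes time O(nk/m).

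- With t = O(k log(1/ε)), the expected fraction of misplaced points is O(ε log³(1/ε)), regardless of k.
- With t = O(k log(k/δ)) and ε = 0, the output partition is exactly optimal with probability 1 − δ.

| | Stability | Noise | Time | Guarantee |
|---|---|---|---|---|
| Voevodski | α ≥ 3 + 2γ, density | none | O(nt/m + t³) | 6-approximation |
| Angelidakis et al. | α ≥ 2 | none | poly(n) | exact |
| Balcan and Liang | α > 2 + √3 | ε = O(1/k) | sublinear, plus labeling | (2 + O(εk))-approximation |
| Local search | α > 3 | any ε | $n^{O(1+1/(\alpha-3))}$ | error ε |
| This paper | α > 2 | any ε | O(nk/m) + Õ(t³) | error Õ(ε); exact if ε = 0 |

Our upper bound on cluster sizes is an additional assumption, but it can be dropped when there is no noise. Proposition 3.10 recovers the optimal clustering for α > 2 under Voevodski's size assumption and within his time bound. Section 4 gives the lower bounds.

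### 1.2 Related Work

Perturbation stability is due to Bilu and Linial (2012). Exact polynomial-time k-median algorithms were given for α ≥ 3 by Awasthi et al. (2012), for α ≥ 1 + √2 by Balcan and Liang (2012), and for α ≥ 2 by Angelidakis et al. (2017). Agarwal et al. (2020) obtain near-linear time in fixed-dimensional Euclidean space for α ≥ 2 + √3. None of these results allows noise.

The closest work is the noisy analysis of Balcan and Liang (2012). Let ρ be the fraction of points in the smallest cluster. For α > 2 + √3 and ε small compared with ρ, they give a (1 + O(ε/ρ))-approximation in polynomial time and a (2 + O(ε/ρ))-approximation from a sample. They need no upper bound on cluster sizes.

The analyses of Cohen-Addad and Schwiegelshohn (2017) and Balcan and White (2017) show that a multi-swap local optimum is optimal for some α-perturbation, for any α > 3. This gives error ε with no size assumption, but it requires local search over the whole data set. Balcan and White also point out that the dynamic programs used for smaller α can propagate errors from a small unstable region. This is the difficulty we address.

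We borrow several ideas. Dynamic programming on a minimum spanning tree comes from Angelidakis et al. Our witnesses are a variant of the margin condition of Balcan and Liang. Perturbations that spare the edges of a computed solution appear in the local search analyses. Lemma 3.2 strengthens the folklore fact, also used by Voevodski, that a typical point is a 2-approximate median. The main new step is an exchange argument that localizes the effect of noise.

## 2 Preliminaries

Let (X, d) be a metric space with n points, and let s = n/k. A solution consists of k centers in X. Each point x is assigned to a nearest center u and pays d(x, u). Fix an optimal clustering $C^*=(C_1,\dots,C_k)$ with centers $c_1,\dots,c_k$. A clustering C′ *misplaces* $\sum_i|C_i\setminus C'_i|$ points, where its clusters are indexed to minimize this sum.

**Definition 2.1.** *An α-perturbation is any function $d':X\times X\to\mathbb R_{\ge0}$ with $d\le d'\le\alpha d$. The instance is (α, ε)-stable if every α-perturbation has an optimal clustering that misplaces at most εn points. It is α-stable if $C^*$ is the unique optimal clustering of every α-perturbation.*

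As in Voevodski's definition, d′ is an arbitrary function. We use perturbations that are neither symmetric nor metric. The optimal centers may change under a perturbation.

**Definition 2.2.** *The instance is b-balanced if $s/b\le|C_i|\le bs$ for every i.*

Stability is preserved when α decreases, so we assume α = 2 + η with 0 < η ≤ 1. Constants in asymptotic notation depend only on η and b. The sample has expected size t = kL, where $L_0\le L\le s$ and $L_0$ is a sufficiently large constant. Set

$$\zeta=\frac{\eta}{280},\quad R=\frac{48}{\zeta},\quad \Lambda=2R+1,\quad p=\frac Ls,\quad \ell=\frac{\zeta L}{4b},\quad q=\Big\lfloor\frac{\eta s}{50b\Lambda}\Big\rfloor=\Theta(s).$$

For u ∈ X, let

$$\mathrm{cost}_i(u)=\sum_{x\in C_i}d(x,u),\qquad e_i(u)=\frac{\mathrm{cost}_i(u)-\mathrm{cost}_i(c_i)}{|C_i|}.$$

The function $e_i$ is 1-Lipschitz, and it is nonnegative by optimality. Let $\rho_i$ be the smallest radius for which $Z_i=\{x\in C_i:d(x,c_i)\le\rho_i\}$ has at least $\zeta|C_i|$ points.

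**Definition 2.3.** *A point $f\in C_i$ is a proxy for $C_i$ if $e_i(f)\le(1+\zeta)\rho_i+\zeta d(f,c_i)$.*

Every $f\in Z_i$ has $e_i(f)\le\rho_i$ and is therefore a proxy. If $\bar a=\mathrm{cost}_i(c_i)/|C_i|$, then $\rho_i\le\bar a/(1-\zeta)$ and $d(f,c_i)\le e_i(f)+2\bar a$. Hence a proxy has $e_i(f)\le(1+6\zeta)\bar a$, and so

$$\mathrm{cost}_i(f)\le(2+\eta)\,\mathrm{cost}_i(c_i).\tag{1}$$

**Definition 2.4.** *To pull a point x to a point g is to set, for all u ∈ X,*

$$d'(x,u)=\min\{\alpha d(x,u),\ d(x,g)+\Lambda d(g,u)\}.$$

Pulling each point to some target defines an α-perturbation. We have d′(x, g) = d(x, g), and d′(x, ·) is Λ-Lipschitz with respect to d. The triangle inequality gives

$$d'(x,u)\ge d(x,u)+(1+\eta)\min\{d(x,u),\,R\,d(g,u)\}.\tag{2}$$

**Definition 2.5.** *Let A ⊆ S ⊆ X. A point w ∈ A is a witness for A if d(x, y) ≥ (1 + η)d(x, w) for all x ∈ A and y ∈ S∖A. The set A is a block if |A| ≤ 2bL and A has at least ℓ witnesses. The center of a block is a witness w minimizing $\sum_{x\in A}d(x,w)$, and this sum is its cost.*

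**Proposition 2.6.** *Let w be a witness for A.*

*(a) If x ∈ A and z ∈ S∖A, then d(x, z) − d(x, w) ≥ (η/3)d(z, w).*

*(b) A is connected in every minimum spanning tree of S.*

*(c) If two blocks intersect, one contains all witnesses of the other. In particular, they share at least ℓ points.*

*Proof.* For (a), the left side is at least $\frac{\eta}{2+\eta}(d(x,z)+d(x,w))$.

For (b), suppose a tree path from a point of A to w leaves A along an edge (x, y). This edge lies on the tree path from x to w, so d(x, y) ≤ d(x, w), contradicting (a).

For (c), let x ∈ A ∩ A′. If A had a witness w ∉ A′ and A′ had a witness w′ ∉ A, then (a) would give d(x, w′) > d(x, w) > d(x, w′). □

## 3 K-Median Clustering with Noise

With noise, the sample may have no partition into k well-separated sets. We therefore look for disjoint blocks that cover nearly all of the sample and whose number is nearly k. Cost is used only to break ties.

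### 3.1 Algorithm Description

For w in the sample S and r ≥ 0, define

$$A(w,r)=\{x\in S:\ \text{every }y\in S\text{ with }d(x,y)\le d(x,w)\text{ has }d(y,w)\le r\}.$$

Let $\mathcal A$ be the family of these sets that are blocks. A *packing* is a collection of disjoint members of $\mathcal A$. The *defect* of a packing with j blocks is |j − k| plus the number of uncovered sample points.

**Algorithm 1** Noisy-K-Median(X, d, k, η, b, L)

1. Put each point of X in S independently with probability p.
2. Compute $\mathcal A$.
3. Among the packings of minimum defect, find one, $\mathcal P$, of minimum total cost.
4. Take the centers of its blocks. Delete or add arbitrary centers to obtain exactly k.
5. In parallel, assign each point of X to its nearest center.

Step 3 is a dynamic program on a rooted minimum spanning tree of S. For each vertex v and count j, it stores the lexicographically smallest pair (uncovered points, cost) over packings of j blocks in the subtree of v. By Proposition 2.6(b), either v is uncovered or it is the top vertex of a block. In the first case we combine the tables of its children. In the second we combine the tables of the subtrees hanging below the block. We then choose the best j at the root.

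### 3.2 Performance Analysis

We call an optimal cluster *missed* if no output center is a proxy for it.

**Theorem 3.1.** *For every α = 2 + η ∈ (2, 3] and b ≥ 1 there are constants $L_0,c>0$ with the following property. Suppose the instance is (α, ε)-stable and b-balanced. Let $L_0\le L\le n/k$, t = kL, and $\mu=\varepsilon L^3+e^{-cL}$.*

*(a) In expectation, Algorithm 1 misses O(μk) clusters and misplaces O(μn) points.*

*(b) With probability 1 − O(μk), its output has cost at most (2 + η)OPT and misplaces O(εn) points. If ε = 0, the output partition is then $C^*$.*

*(c) The centers are found in expected time O(t³ + tL³). Labeling takes time O(nk/m) on m machines.*

The statements in Section 1.1 follow by taking L = Θ(log(1/ε)) or L = Θ(log(k/δ)), provided that t ≤ n.

We first derive structural consequences of stability (Lemmas 3.2–3.5). We then show that most clusters are well represented in the sample (Lemma 3.6), and compare these clusters with $\mathcal P$ (Lemmas 3.7–3.9).

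**Lemma 3.2.** *Let f, u ∈ X and 0 ≤ δ ≤ d(u, f). Suppose that $e_i(f)\le e_i(u)+\delta$ and $e_i(f)\le(1+\zeta)\rho_i+\zeta(d(u,c_i)+\delta)$. Then*

$$\sum_{x\in C_i}\big[d(x,u)+(1+\eta)\min\{d(x,u),R\delta\}\big]\ \ge\ \mathrm{cost}_i(f)+\frac\eta8|C_i|\delta .$$

*Proof.* The case δ = 0 is immediate, so let δ > 0. We drop the index i and write $r_x=d(x,u)$ and $a_x=d(x,c_i)$. Let τ be the average of $\min\{r_x,R\delta\}$ over the cluster. We must show that e(u) + (1 + η)τ ≥ e(f) + ηδ/8. If τ ≥ 2δ, the first hypothesis suffices. So assume τ < 2δ.

At least 3/4 of the points have $r_x\le8\delta$. They satisfy $a_x-r_x\ge a_u-16\delta$, while the others satisfy $a_x-r_x\ge-a_u$. The average of $a_x-r_x$ is nonpositive, so $a_u\le24\delta$.

At most a 2/R ≤ ζ fraction of the points have $r_x>R\delta$, and less than a ζ fraction have $a_x<\rho$. Since e(u) ≥ 0 and $r_x-a_x\le a_u$,

$$\tau\ge\frac1{|C|}\sum_{r_x\le R\delta}r_x\ge\frac1{|C|}\sum_{r_x\le R\delta}a_x-\frac{2a_u}{R}\ge(1-2\zeta)\rho-\zeta\delta .$$

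Thus ρ ≤ 3δ, and in turn ρ ≤ τ + 7ζδ. The second hypothesis now gives

$$e(f)\le\tau+35\zeta\delta=\tau+\eta\delta/8.\tag{3}$$

Let δ′ = d(u, f) ≥ δ. For every x,

$$d(x,f)-r_x\ge\delta'-2\min\{r_x,\delta'\}\ge\delta'\big(1-2\min\{r_x,\delta\}/\delta\big).$$

Averaging gives e(f) ≥ δ′(1 − 2τ/δ). If τ < δ/4, this exceeds δ/2, contradicting (3). Hence τ ≥ δ/4, and (3) yields (1 + η)τ − e(f) ≥ ηδ/8. □

For each perturbation below, C′ denotes the optimal clustering supplied by Definition 2.1, and $u_i$ denotes the center of $C'_i$. Since $\sum_i|C_i\triangle C'_i|\le2\varepsilon n$, all but 2εn/q indices satisfy $|C_i\triangle C'_i|\le q$. We call these indices *tame*. They have $|C'_i|\le2bs$.

**Lemma 3.3.** *If i is tame and all but at most 2q points of $C_i$ are pulled to a proxy f for $C_i$, then $u_i=f$.*

*Proof.* Let $\delta=d(u_i,f)$. The hypotheses of Lemma 3.2 hold with $u=u_i$. If all of $C_i$ were pulled to f, then by (2) the sum of $d'(x,u_i)-d'(x,f)$ over $C_i$ would be at least ηsδ/(8b).

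Every such term has absolute value at most Λδ, whatever the target of x. So the actual sum over $C'_i$ is at least (ηs/(8b) − 5qΛ)δ. The coefficient of δ is positive, and the sum is nonpositive by optimality of $u_i$. Therefore δ = 0. □

Given a proxy $f_i$, we say that y *intrudes on* $x\in C_i$ if $y\notin C_i$ and $d(x,y)<(1+\eta)d(x,f_i)$. This requires $x\ne f_i$. The next lemma limits the damage that one noisy point can do.

**Lemma 3.4.** *For any proxies $f_1,\dots,f_k$ there are a set J of O(εk) indices and a set Y of O(εn) points, with $C_i\subseteq Y$ for i ∈ J and $f_i\notin Y$ for i ∉ J, such that:*

*(a) If $x\in C_i\setminus Y$ and j ∉ J ∪ {i}, then $d(x,f_j)\ge\alpha d(x,f_i)$.*

*(b) Every y ∈ X intrudes on O(s) points outside Y, and on none of them if y ∉ Y.*

*Proof.* We use two perturbations. In each, a point with no other specified target is pulled to the proxy of its cluster.

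For (a), consider triples (x, i, j) with $x\in C_i$, j ≠ i and $d(x,f_j)<\alpha d(x,f_i)$. Take a maximal family of them in which the points are distinct and each index occurs at most q times. Pull each of its points x to the corresponding $f_j$, so that $d'(x,f_j)<d'(x,f_i)$.

If i and j are tame, Lemma 3.3 implies $x\notin C'_i$. The family therefore has at most εn + q(2εn/q) = 3εn triples. Put its points in Y. Put the at most 6εn/q indices that occur q times in J, and their clusters in Y. Maximality gives (a).

The second claim of (b) follows from (a), as in Awasthi et al. (2012). For $x\in C_i\setminus Y$ and $y\in C_j\setminus Y$ with i ≠ j, let $a=d(x,f_i)$ and $a'=d(y,f_j)$. Then d(x, y) ≥ max{αa − a′, αa′ − a} ≥ (α − 1)a.

For the first claim of (b), we greedily select disjoint *batches*. A batch consists of ⌈16bΛs⌉ points on which a common point y intrudes. It takes at most q points from each cluster, and only from clusters with fewer than q previously selected points. When no further batch exists, pull each batch to its point y. Each cluster has fewer than 2q selected points, so Lemma 3.3 applies.

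Call a selected point $x\in C_i$ *settled* if i is tame and $x\in C'_i$. At most εn + 2q(2εn/q) = 5εn selected points are unsettled. Moving a settled point from $f_i$ to its target y saves

$$\min\{\alpha d(x,f_i)-d(x,y),\ \Lambda d(y,f_i)\}\ge d(y,f_i)/3,$$

because $\alpha d(x,f_i)-d(x,y)>d(x,f_i)$ and $d(y,f_i)\le3d(x,f_i)$.

Fix a batch that has settled points. Among the clusters containing them, let $i_0$ minimize $\lambda=d(y,f_{i_0})>0$. Replace the center $f_{i_0}$ by y. Reassigning $C'_{i_0}$ costs at most 2bsΛλ, and each settled point of the batch outside $C'_{i_0}$ saves at least λ/3. By optimality, the batch has at most 2bs + 6bΛs ≤ 8bΛs settled points.

At least half of each batch is thus unsettled, so at most 10εn points were selected. Add them to Y. Add the O(εk) clusters with at least q selected points to J and Y.

Finally, let $n_i$ count the points of $C_i\setminus Y$ on which a given y intrudes. Since no further batch exists, $\sum_i\min\{q,n_i\}<\lceil16b\Lambda s\rceil$. As $n_i\le bs=O(q)$, we obtain $\sum_in_i=O(s)$. □

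We also need to know that most clusters are not much wider than the smallest gap between them.

**Lemma 3.5.** *For any proxies $f_1,\dots,f_k$, one can exclude O(εk) indices so that the following holds. Let Δ be the minimum distance between the remaining proxies (∞ if fewer than two remain). In each remaining cluster, all points except the 2q farthest from $f_i$ lie within distance Γ = O(Δ) of $f_i$.*

*Proof.* In each cluster, take the 2q points farthest from $f_i$, and let $g_i$ be the nearest of them to $f_i$. Pull these points to $g_i$ and the rest to $f_i$. Exclude the indices that are not tame. By Lemma 3.3, $u_i=f_i$ for the others.

Let i be tame. At least q of the points pulled to $g_i$ lie in $C'_i$. Each has $d(x,g_i)\le2d(x,f_i)$, so it would save at least $\eta d(g_i,f_i)$ by moving to $g_i$.

Take tame indices j, j′ with $d(f_j,f_{j'})=\Delta$, named so that j ≠ i. Replace $f_j$ by $g_i$ and send $C'_j$ to $f_{j'}$, at a cost of at most 2bsΛΔ. Optimality gives $d(g_i,f_i)\le 2bs\Lambda\Delta/(q\eta)=:\Gamma$. □

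We now turn to the sample. Let $S_i=S\cap C_i$. List the points $f\in C_i$ with $e_i(f)\le\rho_i$ by increasing cost, and let $h_i$ be the first sampled point in the list. If there is none, set $h_i=c_i$, which then lies outside S. In either case $h_i$ is a proxy. Apply Lemmas 3.4 and 3.5 to $h_1,\dots,h_k$.

Let $N_i$ consist of $S_i$ and the ⌈2bL⌉ points of $S\setminus C_i$ nearest to $h_i$, or all of them if there are fewer. We call $C_i$ *clean* if the following hold.

1. $S_i\in\mathcal A$, and the witnesses of $S_i$ include $h_i$ and a point of $Z_i$.
2. The index i is not excluded by Lemma 3.5, and fewer than ℓ points of $S_i$ are farther than Γ from $h_i$.
3. For all $z\in N_i$ and $G\subseteq N_i$ with 1 ≤ |G| ≤ B + 1, the function F(x) = d(x, G) − d(x, z) satisfies
$$\Big|\frac1p\sum_{x\in S_i}F(x)-\sum_{x\in C_i}F(x)\Big|\le\xi s\max_{g\in G}d(g,z).$$

Here B is the constant of Lemma 3.7, whose proof uses only conditions 1 and 2. The small constant ξ > 0 is chosen after B, and $L_0$ is chosen after ξ. Let D be the sum of $1+|S_i|$ over the unclean clusters.

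**Lemma 3.6.** $\mathbb E[D]=O(\mu k)$.

*Proof.* We show that the expected number of unclean clusters is $O(\varepsilon L^2+e^{-\Omega(L)})k$. This suffices, because $\mathbb E\big[|S_i|\cdot\mathbf 1_{|S_i|>2bL}\big]=e^{-\Omega(L)}$. We repeatedly discard clusters whose expected number is within this bound. By Chernoff bounds, we may first discard those with $|S_i|>2bL$ or $|S\cap Z_i|<2\ell$.

*Many witnesses.* Let ν(x, f) count the points intruding on x when f is the proxy of its cluster. For any choice of proxies, Lemma 3.4 gives

$$\sum_i\sum_{x\in C_i}\min\{1,\nu(x,f_i)/s\}=O(\varepsilon n).$$

At most bs choices cover all points of all the sets $Z_i$. If $f\in S\cap Z_i$ is not a witness for $S_i$, then some sampled y intrudes on some $x\in S_i$ with respect to f, and f, x, y are distinct. The expected number of such f is at most

$$\sum_i\sum_{f\in Z_i}\sum_{x\in C_i}p^2\min\{1,p\,\nu(x,f)\}\le p^2L\cdot bs\cdot O(\varepsilon n)=O(\varepsilon kL^3).$$

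So in expectation O(εkL²) clusters contain more than ℓ of them. After we discard these, each remaining $S_i$ is a block with a witness in $Z_i$.

*The witness $h_i$.* Condition on the first sampled point of each list, or on its absence. This fixes the $h_i$, J and Y. All points other than the $h_i$ are then sampled independently, each with probability p or 0. Hence $\mathbb E|S\cap Y|\le|J|+p|Y|=O(\varepsilon kL)$. Discard the clusters for which $S_i$ meets Y.

By Lemma 3.4(b), the expected number of pairs x ∈ S∖Y, y ∈ S with y intruding on x is at most $\mathbb E|S\cap Y|\cdot O(ps)=O(\varepsilon kL^2)$. Discard the clusters of these points x. In the remaining clusters, $h_i$ is a witness.

*Condition 2.* Under the same conditioning, the expected number of sampled points among the 2q farthest from $h_i$ is at most 2qp ≤ ℓ/2. Lemma 3.5 and a Chernoff bound let us discard the clusters that fail condition 2.

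*Membership in $\mathcal A$.* Let $H=\{h_j:j\notin J,\ h_j\in S\}$. Consider each sampled y that lies in Y or in a cluster $C_j$ with $h_j\notin S$. Discard the cluster of one nearest point to y in H. This discards $O(\varepsilon L+e^{-\Omega(L)})k$ clusters in expectation. For every other sampled y, Lemma 3.4(a) shows that its nearest point in H is its own proxy.

Let $C_i$ remain, and let $x\in S_i$ be farthest from $h_i$, at distance r > 0. Since $h_i$ is a witness, $S_i\subseteq A(h_i,r)$. For $y\in S\setminus C_i$, there is $h_j\in H$ with j ≠ i and $d(y,h_j)\le d(y,h_i)$. By Lemma 3.4(a),

$$d(h_j,h_i)\ge d(x,h_j)-r\ge(\alpha-1)r>r.$$

Thus $y\notin A(h_i,r)$, and $S_i=A(h_i,r)$.

*Condition 3.* Condition now only on $S\setminus C_i$. A test is specified by a candidate h for $h_i$, a point z and a set G. It involves a set $O\subseteq C_i$ of at most B + 3 points, which must be sampled. For each O there are $L^{O(1)}$ tests, and $\sum_Op^{|O|}\le(1+bL)^{B+3}$.

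We have $|F|\le\max_{g\in G}d(g,z)$, and conditioning on O ⊆ S affects only O(1) terms of the sample sum. By Bernstein's inequality, each test fails with conditional probability $e^{-\Omega(L)}$. A union bound completes the proof. □

Form a bipartite *overlap graph*. One side consists of the blocks of $\mathcal P$ with their centers. The other consists of the clean sets $S_i$, for which we use $h_i$ as the center. Two nodes are adjacent if they intersect, and the length of the edge is the distance between their centers.

Write N → N′ if N′ is on the opposite side and contains the center of N. Each node has at most one outgoing arc. By Proposition 2.6(c), every edge carries an arc.

**Lemma 3.7.** *If N → N′ → N″ and N″ ≠ N, the first edge is at least 1 + η times as long as the second. Every component of the overlap graph has at most B = O(1) nodes.*

*Proof.* The sets N and N″ are disjoint. So N″ contains the center of N′ but not the center of N. The first claim follows because the center of N″ is a witness.

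Consider a simple directed path with r ≥ 4 edges. If it contains $A\to S_i\to A'$, then $h_i\notin A$. The sets A and $S_i$ share at least ℓ points, so some shared point x is within Γ of $h_i$. This point is closer to the center of A than to $h_i$. Hence the edge $A\to S_i$ has length at most 2Γ. If the path contains $S_i\to A\to S_j$, the first of these two edges has length at least Δ/2.

It follows that the second edge of the path has length at most 2Γ, while edge r − 2 has length at least Δ/2. Thus $(1+\eta)^{r-4}\le4\Gamma/\Delta=O(1)$.

Since out-degrees are at most one, every simple path is the union of at most two directed paths. So components have bounded diameter. By Proposition 2.6(c), degrees are at most 2bL/ℓ = O(1). □

A component is *closed* if its two sides cover the same sample points. A closed component with two nodes is *correct*: its block equals $S_i$. Any larger closed component is *wrong*. The *imbalance* of a component is its number of blocks of $\mathcal P$ minus its number of clean sets.

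For $S_i$ in a wrong component, let $G_i$ be the set of centers of its neighbors. Pull every $x\in C_i$ to its nearest point of $G_i$, and pull all remaining points to themselves. Let C′ and $u_i$ now refer to this perturbation. The number U of indices with $|C_i\triangle C'_i|>\xi s$ is O(εk). A wrong component is *usable* if it contains none of these indices.

**Lemma 3.8.** *If ξ is sufficiently small, no nonempty family of usable components has total imbalance zero.*

*Proof.* Suppose such a family exists, and let I index its clusters. For i ∈ I, let $\lambda_i>0$ be the longest edge length in the component of $S_i$. Put $E=s\sum_{i\in I}\lambda_i$. Let $z_i$ be a nearest point to $u_i$ in $G_i\cup\{h_i\}$, at distance $\delta_i$. Define

$$T_i=\sum_{x\in C_i}d'(x,u_i)-\mathrm{cost}_i(h_i),\qquad Q_i=\sum_{x\in C_i}d(x,G_i)-\mathrm{cost}_i(h_i),$$

$$V_i=\sum_{x\in C_i}\big(d(x,z_i)-d(x,G_i)\big)^+ .$$

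We will show that $\sum_I(V_i+Q_i^+)$ is both O(ξE) and Ω(E), with constants independent of ξ.

*Centers outside the cluster.* Let $g\in G_i\setminus S_i$ be the center of a block A. By Proposition 2.6(c), $h_i\in A$. So A contains every sample point within distance $d(h_i,g)$ of $h_i$. As |A| ≤ 2bL, we get $g\in N_i$. Thus $G_i\subseteq N_i$, and condition 3 applies. Together with Proposition 2.6(a), it gives

$$\mathrm{cost}_i(g)-\mathrm{cost}_i(h_i)\ge\Big(\frac{\eta\ell}{3L}-\xi\Big)s\,d(g,h_i)=\Omega\big(s\,d(g,h_i)\big).\tag{4}$$

Since $h_i$ has the least cost in $S_i$, it follows that $\mathrm{cost}_i(z_i)\ge\mathrm{cost}_i(h_i)$ in all cases.

*Bounds for one cluster.* We have $e_i(h_i)\le e_i(z_i)\le e_i(u_i)+\delta_i$ and $e_i(h_i)\le\rho_i$. The point $h_i$ and all points of $G_i$ are at distance at least $\delta_i$ from $u_i$. So (2) and Lemma 3.2 give

$$T_i\ge\frac\eta8|C_i|\delta_i.\tag{5}$$

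Inequality (2) also implies $d'(x,u_i)\ge d(x,u_i)+(d(x,u_i)-d(x,G_i))^+$. The right side is 2-Lipschitz in $u_i$. Replacing $u_i$ by $z_i$ and summing gives $T_i\ge V_i-2|C_i|\delta_i$. Moreover, $-Q_i\le\sum_{x\in C_i}(d(x,z_i)-d(x,G_i))$. Therefore

$$-Q_i\le V_i\le(1+16/\eta)T_i.\tag{6}$$

*Two exchanges.* In $\mathcal P$, replace the blocks of the family by the sets $S_i$, i ∈ I. The covered points and the number of blocks are unchanged, so the cost cannot decrease. Hence $\sum_I\sum_{x\in S_i}(d(x,G_i)-d(x,h_i))\le0$. By condition 3,

$$\sum_IQ_i\le\xi E.\tag{7}$$

In C′, replace the centers $u_i$, i ∈ I, by the equally many centers of the family's blocks. Send $x\in C'_i$ to its target if $x\in C_i$, and otherwise to any point of $G_i$. The payment of x changes by at most $\Lambda(\delta_i+2\lambda_i)$ in absolute value, and the same bound holds for points of $C_i\setminus C'_i$. Since C′ is optimal and $|C_i\triangle C'_i|\le\xi s$,

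$$\sum_I(T_i-Q_i)\le\xi s\Lambda\sum_I(\delta_i+2\lambda_i).\tag{8}$$

For small ξ, (5) gives $\xi s\Lambda\delta_i\le T_i/2$. Adding (7) and (8) then yields $\sum_IT_i=O(\xi E)$. By (6) and (7),

$$\sum_I(V_i+Q_i^+)=O(\xi E).\tag{9}$$

*The contribution of each component.* Let N → N′ be a longest edge of a component in the family, with length λ. Any other neighbor of N would point to N along a longer edge, by Lemma 3.7. So N is a leaf, and N ⊆ N′ because the component is closed. If also N′ → N, then N′ would be a leaf and the component would be correct. Hence N does not contain the center of N′.

If $N=S_i$, then $G_i$ is a single point outside $S_i$, and (4) gives $Q_i=\Omega(s\lambda)$.

Otherwise N is a block $A\subseteq S_i$ with center g, where $h_i\notin A$ and $d(g,h_i)=\lambda$. Let A′ be the block of $\mathcal P$ containing $h_i$, with center g′. Then $d(h_i,g')\le\lambda/(1+\eta)$, so d(g, g′) ≥ ηλ/2.

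One of A and A′ excludes $z_i$ and has its center at distance at least ηλ/4 from $z_i$. If $z_i=h_i$, this is A. Otherwise $z_i$ is the center of a block of $\mathcal P$, and we take whichever of A and A′ has the farther center.

The chosen block shares at least ℓ points with $S_i$. By Proposition 2.6(a), each of them has $d(x,z_i)-d(x,G_i)\ge\eta^2\lambda/12$. Condition 3 with $G=G_i\cup\{z_i\}$ and $z=z_i$ gives

$$V_i\ge\Big(\frac{\eta^2\ell}{12L}-2\xi\Big)s\lambda=\Omega(s\lambda).$$

Each component has at most B clusters, so $\sum_I(V_i+Q_i^+)=\Omega(E)$. This contradicts (9) when ξ is small. □

**Lemma 3.9.** *Algorithm 1 misses O(D + U) clusters.*

*Proof.* The clean sets form a packing of defect D, so $\mathcal P$ has defect at most D. A component that is not closed contains an uncovered point or a point of an unclean cluster. There are thus at most 2D such components. At most U wrong components are not usable, and the imbalance of the whole graph has absolute value at most 2D. It follows that the total imbalance of the usable components has absolute value O(D + U).

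If D + U = 0, Lemma 3.8 shows that there are no usable components. In general, their imbalances are nonzero integers in [−B, B]. One of the two signs occurs fewer than B² times. Otherwise some values a > 0 and −a′ < 0 would each occur at least B times, and a′ copies of the first would cancel a copies of the second. The bound on the total then limits the other sign to B³ + O(D + U) occurrences. Hence all but O(D + U) clusters lie in correct components.

Let g be the center of the block in a correct component $S_i$. Compare it with a witness $f\in Z_i$. Condition 3 gives

$$e_i(g)\le e_i(f)+\xi b\,d(g,f)\le\rho_i+\xi b\,(d(g,c_i)+\rho_i).$$

So g is a proxy when ξb ≤ ζ. Step 4 deletes at most D centers. □

*Proof of Theorem 3.1.* Let M be the number of missed clusters. By Lemmas 3.6 and 3.9, $\mathbb E[M]=O(\mu k)$.

Let $f_i$ be an output center that is a proxy for $C_i$, or let $f_i=c_i$ if $C_i$ is missed. Apply Lemma 3.4 to these proxies. Call an output center *stray* unless it is $f_j$ for an unmissed cluster with j ∉ J. There are at most M + |J| stray centers.

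Suppose that $C_i$ is not missed and that $x\in C_i\setminus Y$ is assigned to a center $y\ne f_i$. By Lemma 3.4(a), y is stray. Either $y\in C_i$ or y intrudes on x, so each stray center receives O(s) such points. The output therefore misplaces O(εn + Ms) points, which proves (a).

By Markov's inequality, M = 0 with probability 1 − O(μk). Together with (1), this proves (b).

For (c), the sets A(w, r) for a fixed w form a chain, which can be computed in time O(|S|²). Only O(L) of them are small enough to be blocks. Using sorted neighbor lists, we find the witnesses and cost of each in time O(L²). The tables of the dynamic program have O(1 + |S|/L) entries, so each of the O(|S|L) blocks is processed in time O(|S| + |S|²/L). Since L ≤ t and $\mathbb E|S|^3=O(t^3)$, the bound follows. Labeling takes k distance evaluations per point. □

We finish by removing the upper bound on cluster sizes in the noise-free case. Like Voevodski's algorithm, this variant uses one parallel Voronoi pass.

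**Proposition 3.10.** *Suppose the instance is α-stable for a fixed α > 2 and every optimal cluster has size at least s/b. Let L = Θ(log(k/δ)) be sufficiently large and t = kL ≤ n. Then $C^*$ can be found with probability 1 − δ in expected time O(nt/m + t³).*

*Proof.* With probability 1 − δ, the sample meets every $Z_i$. When ε = 0, the family of triples in the proof of Lemma 3.4(a) is empty, and that argument uses no upper bound on sizes. So no point intrudes on any other with respect to $h_1,\dots,h_k$. Each $S_i$ is therefore connected in the minimum spanning tree of S, and the Voronoi cells of its points partition $C_i$.

In one parallel pass, compute the total distance from each cell to each sample point. The dynamic program of Angelidakis et al. (2017) partitions a tree into k subtrees, each with a center, minimizing a sum of vertex-to-center costs. Here it takes time O(|S|³). It gives a clustering of X with cost at most $\sum_i\mathrm{cost}_i(h_i)$.

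Pull each point to its center in this clustering, which leaves its cost unchanged. The unique optimum of the perturbation is $C^*$, with some centers $u_i$. Every z ∈ S has $\mathrm{cost}_i(z)\ge\mathrm{cost}_i(h_i)$. Hence (2) and Lemma 3.2, with distance parameter $d(u_i,S)$, show that $C_i$ pays at least $\mathrm{cost}_i(h_i)$. The computed clustering is thus optimal for the perturbation, so it equals $C^*$. □

## 4 Limits of Sampling

We now consider algorithms that choose centers after few distance queries. Ties in the subsequent assignment are broken by the order of the centers.

**Proposition 4.1.** *Let n = ks with s ≥ 100k, and suppose a randomized algorithm outputs k centers after at most s/100 distance queries. In each case below, there is an instance with optimal clusters of equal size on which the stated error occurs with probability at least 0.9.*

*(a) For α < 2, k = 2 and n > 8/(2 − α), the instance is α-stable and at least n/4 points are misplaced.*

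*(b) For any α and 2/k ≤ ε ≤ 1, the instance is (α, ε)-stable and at least εn/8 points are misplaced.*

*Proof.* We use a gadget of gs points, where 2 ≤ g ≤ k. Split them at random into g groups of size s, each with a random hub. A hub is at distance 1 from the rest of its group, and all other distances are 2. The unique best choice of g centers in the gadget is the set of hubs.

Run the algorithm with every query between distinct gadget points answered by 2. It queries or outputs at most 3s/100 points. With probability at least 0.97, none of them is a hub, and the run agrees with the real one. All gadget points other than hubs and centers are then assigned to the same center. At least (g − 1)s − 2k ≥ gs/4 points are misplaced.

For (a), let g = 2 and consider any α-perturbation. The two hubs cost at most α(n − 2), whereas a solution with no hub costs at least 2(n − 4). If a solution has exactly one hub, replacing its other center by the second hub changes the cost by at most αs − 2(s − 2) < 0. So the hubs are the unique optimal centers, and each point strictly prefers its own hub.

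For (b), let g = ⌊εk⌋ ≥ εk/2. Add k − g groups of s points, each with internal distances 1/(αn) and at distance 3αn from everything else. Under any α-perturbation, an optimum has a center in the gadget and in every added group. A second center in an added group saves less than 1, while moving it to the gadget saves at least 1. So the added groups are always clusters, and at most gs ≤ εn points can move. □

## 5 Discussion

For balanced instances, a uniform sample suffices for every α > 2, even when a constant fraction of the data is unstable. For α < 2, no sample of size independent of n suffices to choose good centers, even without noise. Our results leave the endpoint α = 2 open.

The guarantees are asymptotic. Our bounds on the constants grow exponentially in 1/(α − 2), and we have not evaluated the algorithm experimentally. When εk is large, we bound the number of missed clusters and misplaced points, but not the cost of the missed clusters. It remains open whether the factor log³(1/ε) can be removed, and whether the upper bound on cluster sizes is needed in the presence of noise.
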